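# Muon with Finite-Step Newton–Schulz Trains Two-Layer ReLU Networks at Nearly Linear Width on Smoothed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Roy and Chakraborty proved that full-batch Muon, with momentum and five tuned Newton–Schulz steps, trains a two-layer ReLU network on $n$ examples once the width is of order $n^5$. For the same network, initialization and update, we show that width $n\,\mathrm{polylog}(n)$ suffices when the inputs are uniform on the sphere. This holds in every dimension $d\ge C\log n$ and for all labels of bounded mean square. For arbitrary inputs perturbed by Gaussian noise of norm about $\rho$, width $n\,\mathrm{poly}(d/\rho)$ suffices. At least $n/d$ units are necessary, so these bounds are optimal up to logarithmic factors when $d$ and $1/\rho$ are polylogarithmic. Every momentum parameter is allowed. A constant learning rate reaches loss $\varepsilon$ in $O(\varepsilon^{-1/2})$ steps, and a rate proportional to the square root of the loss needs $O(\log(1/\varepsilon))$ steps, with other parameters fixed. The proof does not require the Jacobian to stay close to its initial value.

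## 1 Introduction

How many hidden units does Muon need in order to fit $n$ examples? Muon [1] passes a momentum buffer through five tuned Newton–Schulz iterations and moves the weights along the result. Roy and Chakraborty [2] proved a training-loss guarantee for this update on a two-layer ReLU network with fixed output weights. Their theorem requires width $\Omega(n^5/(\lambda_0^4\delta^3))$, where $\lambda_0$ is the smallest eigenvalue of the limiting tangent kernel and $\delta$ is the failure probability. Their experiments, on normalized Gaussian inputs, succeed at far smaller widths, and they ask for a sharper requirement. We reduce the exponent of $n$ from five to one for such inputs, and for arbitrary inputs of low dimension after a small random perturbation.

Other analyses of the tuned map prove stationarity for smooth objectives [3, 4], so the closest width bounds are those for gradient descent. Up to logarithms and the dependence on $\delta$, these are $n^6/\lambda_0^4$ [5], $n^4/\lambda_0^4$ [6] and $n\|X\|_2^6/\lambda_0^4$ [7], where $X$ is the input matrix. The last is $n^4/d^3$ for uniform inputs with $n\ge d$, and Razborov [8] improves it for random inputs. Smaller widths are known in related settings. A paired initialization gives $n^2/\lambda_0^2$ [9]. Linear or smaller widths suffice when the output layer is trained from a tailored initialization [10], in the linearized model [11], and for approximate memorization [12]. Song and Yang [6] record Yin Tat Lee's question of whether nearly linear width suffices in the present model. To our knowledge this was open even for gradient descent on uniform inputs, once $n$ is a large power of $d$. Appendix A lists the closest bounds.

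The usual proof keeps the Jacobian close to its initial value in operator norm. We use two weaker properties of smoothed inputs. First, for every residual, a non-negligible fraction of the hidden units keep a large gradient throughout a ball around their initial weights. Second, a short step changes the activation of a unit on only $O(d\log n)$ inputs, unless that unit is close to the origin. These suffice because the Newton–Schulz map multiplies every column of the buffer by the same positive-definite matrix, so progress can be counted unit by unit.

**Theorem (Informal statement).** *Let the inputs be independent and uniform on the unit sphere of $\mathbb R^d$, with $d\ge C\log n$, and let the labels have bounded mean square. There is a threshold $n\,\mathrm{polylog}(n)$ such that, at every larger width and with high probability, tuned five-step Muon with any momentum $\mu\in[0,1)$ and a suitable learning rate reaches loss $\varepsilon$ within*
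$$
\frac{(1+n/d)^4\,\mathrm{polylog}(n)}{1-\mu}\,\log\Big(2+\frac n\varepsilon\Big)
$$
*steps. For arbitrary inputs smoothed at level $\rho$, the same holds with $\mathrm{poly}(d/\rho)$ in place of $\mathrm{polylog}(n)$.*

The argument also covers gradient descent, and so answers Lee's question for uniform inputs. Without smoothing it gives width $O(n^4\lambda_0^{-4}\log(6/\delta))$ for Muon on every dataset with $\lambda_0>0$. That improves [2] under the same data assumptions, but only matches the known order for gradient descent. We do not prove nearly linear width for unsmoothed worst-case inputs.

## 2 Problem Setup and the Muon Update

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. The matrix $X$ has rows $x_i^\top$, and $X_I$ consists of the rows indexed by $I$.

### 2.1 Network and Training Objective

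The inputs $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors, and $y\in\mathbb R^n$ holds the labels. For $W=(w_1,\dots,w_m)\in\mathbb R^{d\times m}$ and $\sigma(s)=\max\{s,0\}$, set
$$
u(W)_i=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x_i),\qquad e(W)=y-u(W),\qquad L(W)=\tfrac12\|e(W)\|^2 .
$$
The signs $a_r\sim\mathrm{Unif}\{\pm1\}$ and the initial weights $w_r(0)\sim\mathcal N(0,I_d)$ are independent of each other and of the inputs. Only $W$ is trained. The output scale allowed in [2] can be removed by rescaling $y$ and $\varepsilon$.

For $v\in\mathbb R^n$ define
$$
\psi_v(w)=\sum_i v_i\,\sigma(w^\top x_i),\qquad \Psi_v(w)=\sum_i v_i\mathbf 1\{w^\top x_i\ge0\}\,x_i .
$$
Column $r$ of the selected gradient $G(W)$ is $-a_r\Psi_{e(W)}(w_r)/\sqrt m$. The tangent kernel is given by $v^\top H(W)v=\frac1m\sum_r\|\Psi_v(w_r)\|^2$, and $\lambda_0=\lambda_{\min}(\mathbb E H(W_0))$.

### 2.2 Momentum and the Newton–Schulz Update

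With $B_0=0$, the iteration is
$$
B_t=\mu B_{t-1}+G(W_{t-1}),\qquad W_t=W_{t-1}-\eta_t\,\mathrm{NS}(B_t). \tag{1}
$$
Here $\mathrm{NS}(0)=0$, and $\mathrm{NS}(B)$ applies an odd polynomial $\Phi$ to the singular values of $B/\|B\|_F$. For Muon, $\Phi$ is the fifth iterate of $s\mapsto3.4445s-4.7750s^3+2.0315s^5$. We write $e_t=e(W_t)$.

### 2.3 Input and Update Conditions

**Assumption 1.** There are $0<\kappa\le\Lambda$ with $\kappa s\le\Phi(s)\le\Lambda s$ on $[0,1]$.

Since $\Phi(s)/s$ is a polynomial, a finite $\Lambda$ always exists. Every schedule admitted in [2] therefore qualifies, and the tuned map satisfies $\Phi(s)\ge2s/3$ by [2, Proposition 1]. The same two-sided bounds are used in [4]. For $B\ne0$, a singular value decomposition gives
$$
\mathrm{NS}(B)=\frac{PB}{\|B\|_F},\qquad \kappa I\preceq P\preceq\Lambda I, \tag{2}
$$
where $P$ depends on $B$. In particular $\|\mathrm{NS}(B)\|_F\le\Lambda$.

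**Smoothed inputs.** Following Spielman and Teng [13], fix arbitrary centers $\bar x_i$ with $\|\bar x_i\|\le1$ and a level $\rho\in[1/n,1]$. Put
$$
z_i=\bar x_i+\rho\zeta_i,\qquad x_i=z_i/\|z_i\|,\qquad \zeta_i\sim\mathcal N(0,I_d/d)\ \text{independent}.
$$
Define
$$
\Gamma=\log n+\max_{|I|\le d}\|\bar X_I\|^2,\qquad \Xi=\frac\Gamma\rho,\qquad \chi=1+\frac nd .
$$
For all centers, $\Gamma\le\log n+\min\{n,d\}$. Thus $\Xi\le2n^2$, and $\Xi\le2d/\rho$ when $d\ge\log n$. Uniform inputs correspond to $\bar x_i=0$ and $\rho=1$, which gives $\Xi=\log n$.

## 3 Finite-Time Training Guarantee

Fix $Y\ge0$ and $\delta\in(0,1)$, and let $R_0=Y+2\sqrt{n\log(6/\delta)}$.

**Theorem 3.1 (Training guarantee).** *There are absolute constants $A,c_0>0$, and constants $c,C>0$ depending only on $\kappa,\Lambda$, with the following property. Consider either setting below.*

**(S)** *The inputs are smoothed, $n\ge A$, $d\ge A\log n$, and the noise lies outside an event of probability at most $e^{-c_0d}$. Set*
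$$
\mathsf w=\Xi^A,\qquad \xi=\Xi^{-A}\chi^{-7/2},\qquad \gamma=\Xi^{-A}\chi^{-1/2}.
$$

**(G)** *The inputs are arbitrary and $\lambda_0>0$. Set*
$$
\mathsf w=\|X\|^6/\lambda_0^4,\qquad \xi=\sqrt{\lambda_0}/\|X\|^2,\qquad \gamma=\sqrt{\lambda_0}.
$$

*Suppose $m\ge C\,\mathsf wR_0^2$. With probability at least $1-\delta$ over initialization, the following hold for all labels with $\|y\|\le Y$, all $\mu\in[0,1)$ and all $\varepsilon>0$.*

1. *With $\eta_t=c(1-\mu)\xi\sqrt{2\varepsilon}$, we have $L(W_t)\le\varepsilon$ for some*
$$
t\le\frac{CR_0}{(1-\mu)\,\xi\gamma\sqrt\varepsilon}.
$$
2. *With $\eta_t=c(1-\mu)\xi\sqrt{2L(W_{t-1})}$, the weights converge to a zero-loss solution, and for every $t$,*
$$
L(W_t)\le4L(W_0)\exp\big(-(1-\mu)\,\xi\gamma\,t/C\big).
$$

**Optimality of the width.** If $md<n$, the range of the piecewise linear map $u$ lies in finitely many proper subspaces of $\mathbb R^n$. The loss is then bounded away from zero for almost every $y$. For $Y^2=O(n)$ and fixed $\delta$, setting (S) is therefore within a factor $O(d\,\Xi^A)$ of the smallest width possible for any algorithm.

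**Scope.** The exponent $A$ is large and has not been optimized. Our constants depend on $\Lambda$, whereas those of [2] depend on $\max\Phi$, so comparisons are for a fixed schedule such as the five-step map. In (G), the budget in part 1 is at most that of [2], up to a constant. In (S), the smaller width comes with a factor $\chi^4\Xi^{2A}$ in the budget, which can exceed their factor $n/\lambda_0$. The theorem does not show that orthogonalization is beneficial.

### 3.1 Stability Near Initialization

Let $F(w,w')$ be the set of $i$ with $\mathbf 1\{w^\top x_i\ge0\}\ne\mathbf 1\{w'^\top x_i\ge0\}$. For $\beta\ge\|X\|^2$ and $I=F(w,w')$, the definitions and Cauchy–Schwarz give
$$
\begin{gathered}
\|\Psi_v(w)\|\le\sqrt\beta\,\|v\|,\qquad |\psi_v(w)|\le\sqrt\beta\,\|v\|\|w\|,\\
\|\Psi_v(w')-\Psi_v(w)\|\le\|X_I\|\|v_I\|,\qquad \|u(W')-u(W)\|\le\sqrt\beta\,\|W'-W\|_F .
\end{gathered}\tag{3}
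$$
We use three conditions, with parameters $\tau,\lambda,\theta\in(0,1]$ and $D\ge1$.

- **(C1)** For each $i$, at most $3\tau m$ units have $|w_r(0)^\top x_i|\le2\tau$.
- **(C2)** For every $v$ and every set $\mathcal A$ of at least $(1-4\tau)m$ units,
$$
\frac1m\sum_{r\in\mathcal A}\ \inf_{\|\Delta\|\le\tau}\|\Psi_v(w_r(0)+\Delta)\|^2\ge\lambda\|v\|^2 .
$$
- **(C3)** If $w\ne0$ and $\|w'-w\|\le\theta\|w\|$, then $\|X_{F(w,w')}\|^2\le D$.

Constants in the next three lemmas and their proofs are absolute. For smoothed inputs we assume throughout that $n$ and $d/\log n$ are sufficiently large.

**Lemma 3.2 (Input geometry).** *With probability at least $1-e^{-cd}$, smoothed inputs satisfy the following.*

1. *$\rho/2\le\|z_i\|\le3$ for all $i$, and $|x_i^\top x_j|\le e^{-\rho^2/72}$ for all $i\ne j$.*
2. *If $|I|\le d$, then $\|\sum_{i\in I}\zeta_i\zeta_i^\top\|\le C\log n$ and $\|\sum_{i\in I}z_iz_i^\top\|\le C\Gamma$.*
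3. *$\|X\|^2\le C\Xi^2\chi$, and (C3) holds with $D=C\Xi^2$ and $\theta=c/(\Xi\chi)$.*

The next lemma is the main estimate. For uniform inputs, its radius, lower bound and probability are all inverse polylogarithmic in $n$.

**Lemma 3.3 (Robust gradient lower bound).** *There is an absolute constant $A_1$ such that the following holds with $\tau_0=\Xi^{-A_1}$. With probability at least $1-e^{-cd}$ over smoothed inputs, every unit vector $v\in\mathbb R^n$ satisfies*
$$
\mathbb P_{w\sim\mathcal N(0,I_d)}\Big(\inf_{\|\Delta\|\le\tau_0}\|\Psi_v(w+\Delta)\|\ge\tau_0\Big)\ge\tau_0 .
$$

The exceptional event in (S) is the failure of Lemma 3.2 or Lemma 3.3.

**Lemma 3.4 (Initialization).** *In (S), let $\lambda=\tau_0^3/16$ and $\tau\le\tau_0/16$. In (G), let $\lambda=\lambda_0/4$ and $\tau\le\lambda_0/(200\|X\|^2)$. If $m\ge CR_0^2/(\lambda\tau^3)$, then with probability at least $1-\delta$, conditions (C1) and (C2) hold and $\|u(W_0)\|\le2\sqrt{n\log(6/\delta)}$.*

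These lemmas are proved in Appendices B.1–B.5.

### 3.2 From Momentum Tracking to Descent

**Lemma 3.5 (Residual decrease).** *Let $\beta\ge\|X\|^2$ and $e_0\ne0$. Assume (C1), (C2), and one of the following.*

- *Case 1: $D=\beta$. Set $\xi=\sqrt\lambda/\beta$ and $\gamma=\sqrt\lambda$.*
- *Case 2: (C3) holds. Set $\xi=\theta\lambda^2\beta^{-5/2}$ and $\gamma=\lambda/\sqrt\beta$.*

*There are $c,C>0$, depending only on $\kappa,\Lambda$, such that if*
$$
\tau\le\frac{c\lambda}D,\qquad m\ge\frac{C\|e_0\|^2}{\lambda\tau^3},\qquad 0\le\eta_t\le c(1-\mu)\xi\|e_{t-1}\|\quad(1\le t\le T), \tag{4}
$$
*then $\lambda_{\min}(H(W_T))\ge\lambda$ and*
$$
\sum_{t\le T}\eta_t\le\frac{C\|e_0\|}\gamma,\qquad \|e_T\|\le2\|e_0\|\exp\Big(-\frac{\kappa\gamma}{64}\sum_{t\le T}\frac{\eta_t}{\|e_{t-1}\|}\Big). \tag{5}
$$

The proof, in Appendix B.6, measures progress over blocks of steps. A unit near the origin can change most of its activations in one step, but the net effect of such steps over a block is small.

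## 4 Proof of the Finite-Time Guarantee

**Choice of parameters.** In (S), take $\beta=C\Xi^2\chi$, $D$ and $\theta$ from Lemma 3.2, and use Case 2 of Lemma 3.5. In (G), take $\beta=D=\|X\|^2$ and use Case 1. Take $\lambda$ from Lemma 3.4 and $\tau=c\lambda/D$, with $c$ small enough for both lemmas.

In (S), $\lambda^{-1}$ and $D$ are bounded by absolute powers of $\Xi\ge2$. Choose $A$ large enough. In both settings, $1/(\lambda\tau^3)\le C\mathsf w$, and the values of $\xi,\gamma$ in Lemma 3.5 are at least half those in the theorem.

Fix an initialization in the event of Lemma 3.4, which does not involve $y$, $\mu$ or $\varepsilon$. Then $\|e_0\|\le R_0$, so the first two conditions of (4) hold. If $e_0=0$, there is nothing to prove.

**Constant learning rate.** Suppose $L(W_t)>\varepsilon$ for all $t<T$. Then the third condition of (4) holds, and (5) gives $T\eta_1\le CR_0/\gamma$. This bounds the hitting time.

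**Loss-dependent learning rate.** Now (4) holds for every $T$. Squaring the second inequality in (5) gives the stated rate. The first gives $\sum_t\|W_t-W_{t-1}\|_F<\infty$, so the weights converge, and the limit has zero loss. ∎

To obtain gradient descent, take $\Phi(s)=s$, $\mu=0$ and $\eta_t=h\|G(W_{t-1})\|_F$ with $h=c\xi/\sqrt\beta$. Then (4) follows from (3). The kernel bound gives $\eta_t/\|e_{t-1}\|\ge h\sqrt\lambda$, so (5) yields linear convergence at the same width.

## 5 Conclusion

Tuned five-step Muon fits labels of bounded mean square at width $n\,\mathrm{polylog}(n)$ on uniform inputs, and at width $n\,\mathrm{poly}(d/\rho)$ on any smoothed dataset. The proof needs only that most units stay near initialization and that short steps cause small gradient jumps away from the origin.

**Future work.** Three questions remain: whether the width can be lowered to $\widetilde O(n/d)$ in high dimension, whether the dependence on $\Gamma$ is necessary, and whether $\chi^4$ in the iteration count can be replaced by $\chi$.

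## A Comparison with Prior Guarantees

Labels are bounded in this table, and factors depending on $\delta$ or polylogarithmically on $n$ are omitted.

| Reference | Method | Inputs | Width |
|---|---|---|---|
| [5] | Gradient descent | $\lambda_0>0$ | $n^6/\lambda_0^4$ |
| [6] | Gradient descent | $\lambda_0>0$ | $n^4/\lambda_0^4$ |
| [7] | Gradient descent | $\lambda_0>0$ | $n\lVert X\rVert^6/\lambda_0^4$ |
| [9] | Gradient descent, paired initialization | $\lambda_0>0$ | $n^2/\lambda_0^2$ |
| [2] | Tuned Muon | $\lambda_0>0$ | $n^5/\lambda_0^4$ |
| Theorem 3.1 (G) | Tuned Muon | $\lambda_0>0$ | $n\lVert X\rVert^6/\lambda_0^4$ |
| **Theorem 3.1 (S)** | Tuned Muon | smoothed | $n\,\mathrm{poly}(d/\rho)$ |
| **Theorem 3.1 (S)** | Tuned Muon | uniform | $n$ |

## B Supporting Lemmas and Proofs

Besides the scalar Chernoff and Bernstein inequalities, we use two standard facts [14].

- The unit ball and unit sphere of $\mathbb R^d$ have $s$-nets of size at most $(1+2/s)^d$.
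- For $j\le d$, all singular values of a $d\times j$ standard Gaussian matrix lie within $\sqrt j+s$ of $\sqrt d$, except with probability $2e^{-s^2/2}$.

### B.1 Input geometry

*Proof of Lemma 3.2.*

**Part 1.** Except with probability $Cn^2e^{-cd}$, every $\zeta_i$ has norm at most $2$, and for every $j\ne i$ its component orthogonal to $\bar x_i$ and $z_j$ has norm at least $1/2$. Then $\|z_i\|\le3$, and $z_i$ is at distance at least $\rho/2$ from the line spanned by $z_j$. Hence $(x_i^\top x_j)^2\le1-\rho^2/36$, which gives the first claim.

**Part 2.** Apply the singular value bound with $s=2\sqrt{d\log n}$ to each of the at most $(n+1)^d$ sets $I$. This bounds the noise matrices. The triangle inequality and the definition of $\Gamma$ give the bound for the $z_i$. Splitting an arbitrary $I$ into groups of size $d$, we get
$$
\|X_I\|^2\le C\Gamma\rho^{-2}\lceil|I|/d\rceil. \tag{6}
$$
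In particular $\|X\|^2\le C\Xi^2\chi$.

**Part 3.** Put $a=\rho\sqrt d/n\ge n^{-2}$ and $j=\lceil4d\log n\rceil$. For a fixed unit vector $w$, the Gaussian density bound gives $\mathbb P(|w^\top z_i|\le a)\le d/n$. The probability that this happens for at least $j$ indices is at most $(ed/j)^j\le e^{-j}$.

Take a union bound over an $n^{-2}/6$-net of the sphere, which has at most $(13n^2)^d$ points. Except with probability $e^{-d}$, every unit $w$ then has fewer than $j$ indices with $|w^\top z_i|\le a/2$.

To check (C3), scale so that $\|w\|=1$. By Part 2, fewer than $d$ indices have $|(w'-w)^\top z_i|>\theta\sqrt{C\Gamma/d}$. This threshold is at most $a/2$ for our choice of $\theta$. Every $i\in F(w,w')$ satisfies $|w^\top z_i|\le|(w'-w)^\top z_i|$. Therefore $|F(w,w')|\le j+d$, and (6) gives (C3). ∎

### B.2 Uniform control of high frequencies

Let $\Omega=30\sqrt{\log n}/\rho$ and $\mathrm{Si}(s)=\int_0^s\frac{\sin t}t\,dt$. The high-frequency part of the step function is
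$$
\varphi(s)=\mathbf 1\{s\ge0\}-\tfrac12-\tfrac1\pi\mathrm{Si}(\Omega s).
$$
It satisfies $|\varphi|\le1/2$, and for $s\ne0$,
$$
\varphi(s)=\frac1\pi\int_\Omega^\infty\frac{\sin ts}t\,dt. \tag{7}
$$
The partial integrals in (7) are uniformly bounded.

**Lemma B.1.** *Fix $\alpha\in(0,1]$ and a nonempty subset $\mathcal D$ of the unit ball of $\mathbb R^d$ with $|\mathcal D|\le n^{5d}$. Let $k(w,\Delta,z)$ be either $\varphi(w^\top z)$ or $\varphi((w+\Delta)^\top z)-\varphi(w^\top z)$. Call a law $\mathbb Q$ for $w$ admissible if its density relative to $\mathcal N(0,I_d)$ is at most $n^{30}$ and*
$$
\mathbb E_{\mathbb Q}\max_{\Delta\in\mathcal D}|k(w,\Delta,z)|\le\alpha\qquad\text{whenever }0<\|z\|\le3 .
$$
*With probability at least $1-e^{-cd}$ over smoothed inputs, every admissible $\mathbb Q$ and every unit $v$ satisfy*
$$
\mathbb E_{\mathbb Q}\max_{\Delta\in\mathcal D}\Big\|\sum_iv_i\,k(w,\Delta,z_i)\,x_i\Big\|\le C\Xi^2\sqrt\alpha+n^{-30}.
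$$

The proof applies Maurey's sampling method one level set at a time, as in work on restricted isometries [15, 16].

*Proof.* Let $\mathcal U$ be a $1/2$-net of the sphere with $|\mathcal U|\le5^d$. Put $b=C_1\sqrt{\Gamma/d}$ for a large constant $C_1$, so that $b\le C$. For $\Delta\in\mathcal D$ and $u\in\mathcal U$, define
$$
h_i(w,\Delta,u;z)=k(w,\Delta,z)\,(u^\top z)\,\mathbf 1\{|u^\top\bar x_i|\le b\}\,\mathbf 1\{|u^\top(z-\bar x_i)|\le b,\ \|z\|\le3\}.
$$
A *selection* is a measurable map $w\mapsto(\Delta(w),u(w))\in\mathcal D\times\mathcal U$. Given a selection and an admissible $\mathbb Q$, let
$$
f_i(z)=\mathbb E_{\mathbb Q}\,h_i(w,\Delta(w),u(w);z).
$$
Since $|k|\le1$, for every $z$ we have
$$
|h_i|\le2b,\qquad \mathbb E_{\mathbb Q}h_i^2\le4b^2\alpha,\qquad |f_i|\le2b\alpha. \tag{8}
$$
Part 1 shows that $f_i$ is negligible at a fresh input. Part 2 bounds it on the actual inputs, uniformly over $\mathbb Q$ and the selection. Part 3 deduces the claim.

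**Part 1.** Let $z_i'$ be an independent copy of $z_i$. We claim that, for each $\mathbb Q$ and each selection,
$$
\mathbb E f_i(z_i')^2\le n^{-70}. \tag{9}
$$
Differentiating the Gaussian characteristic function twice gives, for all $g\in\mathbb R^d$,
$$
\big\|\mathbb E\,e^{\mathrm i g^\top z_i'}z_i'z_i'^\top\big\|\le Ce^{-\rho^2\|g\|^2/(4d)}.
$$
Suppose the two-column matrix $(a,a')$ has least singular value at least $\sqrt d/2$. Then $\|ta\pm t'a'\|^2\ge d(t^2+t'^2)/4$. By (7) and dominated convergence,
$$
\big\|\mathbb E\,\varphi(a^\top z_i')\varphi(a'^\top z_i')\,z_i'z_i'^\top\big\|\le C\Big(\int_\Omega^\infty e^{-\rho^2t^2/16}\,\frac{dt}t\Big)^2\le n^{-100}. \tag{10}
$$

Write $f_i^2$ as an expectation over independent $w,w'\sim\mathbb Q$. The least singular value of $(w,w')$ is below $\sqrt d/2+2$ with probability at most $n^{60}e^{-cd}\le n^{-100}$. These pairs contribute at most $4b^2n^{-100}$.

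For any other pair, remove the last indicator from both factors $h_i$. It vanishes with probability at most $2e^{-b^2d/2}+e^{-cd}\le n^{-200}$, so by Cauchy–Schwarz its removal changes the expectation by at most $Cn^{-100}$. The other indicator does not depend on $z_i'$. What remains is a sum of at most four terms, each bounded by (10). This proves (9).

**Part 2.** Fix a level $s\in[n^{-32},2b\alpha]$. With large constants $C_2,C_3$, set
$$
S=\lceil C_2b^2\alpha s^{-2}\log n\rceil,\qquad J=\lceil C_3Sd\log n\rceil\le C\,\Gamma\alpha s^{-2}\log^2n .
$$
The last inequality uses $b^2\alpha s^{-2}\ge1/4$.

Given $w_1,\dots,w_S$ and a tuple $(\Delta_l,u_l)_{l\le S}$, let $\tilde f_i(z)=\frac1S\sum_lh_i(w_l,\Delta_l,u_l;z)$. Call the tuple *rare* if
$$
\sum_i\mathbb P\big(|\tilde f_i(z_i')|>s/2\big)\le1/e .
$$
This property does not involve the actual inputs. Let $\mathcal B$ be the event that some rare tuple has $|\tilde f_i(z_i)|>s/2$ for at least $J$ indices $i$. For any fixed $w_1,\dots,w_S$, independence of the $z_i$ and a union bound give
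$$
\mathbb P_z(\mathcal B)\le(|\mathcal D||\mathcal U|)^Se^{-J}. \tag{11}
$$

Now fix inputs for which some admissible $\mathbb Q$ and some selection have $|f_i(z_i)|>s$ for at least $J$ indices. Draw $w_1,\dots,w_S$ from $\mathbb Q$ and use the selected tuple. By (8) and Bernstein's inequality, $|\tilde f_i(z)-f_i(z)|\le s/4$ for each fixed $i,z$, except with probability $n^{-6}$. With probability at least $1-n^{-5}$, this holds at all the actual inputs.

By (9), the sum in the definition of rarity has expectation at most
$$
n\,(16n^{-70}s^{-2}+n^{-6})\le17n^{-5}.
$$
Hence $\mathcal B$ has $\mathbb Q^{\otimes S}$-probability at least $1/2$. For standard Gaussian $w_1,\dots,w_S$, it therefore has probability at least $\frac12n^{-30S}$.

By (11), Fubini's theorem and Markov's inequality, all such inputs lie in a set of probability at most
$$
2n^{30S}(|\mathcal D||\mathcal U|)^Se^{-J}\le e^{-d}.
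$$
Apply this at the $O(\log n)$ levels $s=2^jn^{-32}\le2b\alpha$, $j\ge0$, and sum over the sets $\{i:s<|f_i(z_i)|\le2s\}$. With probability at least $1-e^{-cd}$, all admissible laws and all selections satisfy
$$
\sum_if_i(z_i)^2\le C\,\Gamma\alpha\log^3n+n^{-63}. \tag{12}
$$

**Part 3.** Assume (12) and the conclusions of Lemma 3.2. Put $v_i'=v_i/\|z_i\|$, so $\|v'\|\le2/\rho$. The maximum in the statement is at most
$$
2\max_{\Delta\in\mathcal D,\,u\in\mathcal U}\sum_iv_i'\,k(w,\Delta,z_i)\,u^\top z_i .
$$
Use a maximizer as the selection.

For each $u$, fewer than $d$ indices have $|u^\top\bar x_i|>b$, by the definition of $\Gamma$. Fewer than $d$ have $|u^\top\zeta_i|>b$, by Lemma 3.2. These indices together satisfy $\sum(u^\top z_i)^2\le C\Gamma$, so they contribute at most
$$
C\sqrt\Gamma\,\Big(\sum_iv_i'^2\,k(w,\Delta,z_i)^2\Big)^{1/2}.
$$
This has $\mathbb Q$-expectation at most $C\sqrt{\Gamma\alpha}\,\|v'\|$. The remaining indices contribute $\sum_iv_i'f_i(z_i)$ in expectation. Cauchy–Schwarz and (12) finish the proof, since $\log n\le\Gamma$ and $\rho\ge1/n$. ∎

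### B.3 Relative stability of polynomials

The next estimate is a vector-valued form of Kane's anticoncentration inequality [17], and Part 1 is his argument.

**Lemma B.2.** *Let $\Pi$ be a vector-valued polynomial on $\mathbb R^d$ of degree at most $M$, and let $s,\tau>0$. With probability at least $1-CM^3/s$ over $w\sim\mathcal N(0,I_d)$,*
$$
\sup_{\|\Delta\|\le\tau}\|\Pi(w+\Delta)-\Pi(w)\|\le(e^{s\tau}-1)\|\Pi(w)\|.
$$

*Proof.*

**Part 1.** Let $p$ be a scalar polynomial of degree at most $M$, and let $w'$ be an independent copy of $w$. Write
$$
f(\vartheta)=p(w\cos\vartheta+w'\sin\vartheta)=e^{-\mathrm iM\vartheta}R(e^{\mathrm i\vartheta}),\qquad \deg R\le2M .
$$
Unless $f\equiv0$, we have $|f'/f|\le M+\sum_a|e^{\mathrm i\vartheta}-a|^{-1}$, where $a$ ranges over the roots of $R$. For $s\ge2M$, the inequality $|f'|>s|f|$ therefore forces $e^{\mathrm i\vartheta}$ to lie within $4M/s$ of a root. This covers at most a fraction $CM^2/s$ of the circle. By rotation invariance of $(w,w')$,
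$$
\mathbb P\big(|w'^\top\nabla p(w)|>s|p(w)|\big)\le CM^2/s. \tag{13}
$$
For $s<2M$ the bound is trivial.

**Part 2.** Apply (13) to $p=g^\top\Pi$, with $g$ an independent standard Gaussian vector. Given $w$, the variable $w'^\top\nabla p(w)$ has second moment $\|\nabla\Pi(w)\|_F^2$ and fourth moment at most $9\|\nabla\Pi(w)\|_F^4$. By the Paley–Zygmund inequality, its modulus is at least $\|\nabla\Pi(w)\|_F/2$ with probability at least $1/16$. Also $|p(w)|\le3\|\Pi(w)\|$, except with probability $1/100$. Using (13) with $s/6$ gives
$$
\mathbb P\big(\|\nabla\Pi(w)\|_F>s\|\Pi(w)\|\big)\le CM^2/s .
$$
Apply this to $\Pi,\nabla\Pi,\dots,\nabla^{M-1}\Pi$. Except with probability $CM^3/s$, we get $\|\nabla^j\Pi(w)\|_F\le s^j\|\Pi(w)\|$ for all $j$. Taylor's formula gives the claim. ∎

### B.4 The robust gradient lower bound

*Proof of Lemma 3.3.* Let $\mathcal D$ be a $\theta$-net of the ball of radius $\tau_0$, with $\theta$ from Lemma 3.2. Then $|\mathcal D|\le(3/\theta)^d\le n^{5d}$. Fix inputs for which Lemma 3.2 holds and Lemma B.1 holds twice: for the first choice of $k$ with $\alpha=1$, and for the second with $\alpha=2\Omega\tau_0\le1$. Fix a unit vector $v$. All probabilities below concern Gaussian weights.

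Part 1 splits $\Psi_v$ into a polynomial and a high-frequency term. Part 2 bounds $\|\Psi_v(w)\|$ from below, and Part 3 extends that bound to a ball.

**Part 1.** Choose an odd integer $M$ between $C_4\rho^{-2}\log n$ and $2C_4\rho^{-2}\log n$, with $C_4$ large. Let $\mathsf T$ be the Taylor polynomial of degree $M-1$ of $\frac12+\frac1\pi\mathrm{Si}(\Omega s)$ at zero. For $|s|\le28\sqrt{\log n}$ we have $|\Omega s|\le M/e^2$, so the error is at most $\sum_{j\ge M}|\Omega s|^j/j!\le2e^{-M}\le n^{-31}$. Define
$$
\Pi(w)=\sum_iv_i\,\mathsf T(w^\top z_i)\,x_i,\qquad Q(w)=\sum_iv_i\,\varphi(w^\top z_i)\,x_i .
$$
Except with probability $n^{-30}$, we have $\|w\|\ge2$ and $\max_i|w^\top z_i|\le25\sqrt{\log n}$. In that case
$$
\|(\Psi_v-\Pi-Q)(w+\Delta)\|\le n^{-30}\qquad\text{for all }\|\Delta\|\le1. \tag{14}
$$

Let $U=C\Xi^2+2$, with $C$ from Lemma B.1. Then $\mathbb P(\|Q(w)\|>U)\le n^{-30}$. Otherwise, conditioning on this event would give an admissible law that contradicts the lemma.

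Call $w$ *typical* if $\|w\|\ge2$, $\|Q(w)\|\le U$ and (14) holds. This fails with probability at most $2n^{-30}$.

**Part 2.** Let $w'$ be an independent copy of $w$. Set
$$
w_j=w\cos\frac{\pi j}M+w'\sin\frac{\pi j}M,\qquad \Sigma=\sum_{j=0}^{2M-1}(-1)^j\Psi_v(w_j).
$$
Each $w_j$ is standard Gaussian. This alternating sum annihilates trigonometric polynomials of degree less than $M$, so $\Pi$ cancels. Hence $\|\Sigma\|\le4MU$, except with probability $4Mn^{-30}$.

We can also write $\Sigma=\sum_iv_i\,\mathsf S(w^\top x_i,w'^\top x_i)\,x_i$, where
$$
\mathsf S(s,s')=\sum_{j=0}^{2M-1}(-1)^j\,\mathbf 1\Big\{s\cos\frac{\pi j}M+s'\sin\frac{\pi j}M\ge0\Big\}.
$$
Almost everywhere, exactly $M$ cyclically consecutive indicators equal one. Since $M$ is odd, $\mathsf S=\pm1$, and so $\|\Sigma\|^2\le n$.

Rotation by $\pi/M$ reverses the sign of $\mathsf S$. Averaging over these rotations shows that $\mathsf S$ is orthogonal, under the standard Gaussian law on $\mathbb R^2$, to every polynomial of degree less than $M$. Its Hermite expansion therefore starts at degree $M$ or higher. Thus the values of $\mathsf S$ for distinct inputs $i,i'$ have correlation at most $|x_i^\top x_{i'}|^M\le1/(2n)$ in absolute value. It follows that $\mathbb E\|\Sigma\|^2\ge1/2$, and so
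$$
\tfrac12\le\tfrac14+16M^2U^2\,\mathbb P(\|\Sigma\|>\tfrac12)+4Mn^{-29}.
$$
The last term is at most $1/8$. If $\|\Sigma\|>1/2$, one of its $2M$ summands has norm greater than $1/(4M)$. Therefore
$$
\mathbb P\Big(\|\Psi_v(w)\|>\frac1{4M}\Big)\ge2p,\qquad p:=\frac1{512M^3U^2}. \tag{15}
$$
Since $M,U\le C\Xi^2\le Cn^4$, we have $p/M\ge cn^{-24}$.

**Part 3.** For $0<\|z\|\le3$ and $\|\Delta\|\le\tau_0$,
$$
|\varphi((w+\Delta)^\top z)-\varphi(w^\top z)|\le\mathbf 1\{|w^\top z|\le\tau_0\|z\|\}+\Omega\tau_0 .
$$
The Gaussian law is therefore admissible for the second choice of $k$. With $D$ from Lemma 3.2, define
$$
V(w)=\max_{\Delta\in\mathcal D}\|Q(w+\Delta)-Q(w)\|+\Big(D\sum_iv_i^2\,\mathbf 1\{|w^\top x_i|\le\tau_0\}\Big)^{1/2}.
$$
Then $\mathbb EV\le U\sqrt{2\Omega\tau_0}+n^{-30}+\sqrt{D\tau_0}$.

Choose $s=CM^3/p$ so that Lemma B.2 fails with probability at most $p/4$. Each of $M,U,\Omega,D,s,1/p$ is bounded by an absolute power of $\Xi$, and none depends on $\tau_0$. We may thus fix $A_1$ so that
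$$
\mathbb EV\le\frac p{64M},\qquad 2s\tau_0(U+1)\le\frac1{32M},\qquad \tau_0\le p .
$$
By (15) and Markov's inequality, with probability at least $p$ all of the following hold:

- $w$ is typical and $\|\Psi_v(w)\|>1/(4M)$;
- $V(w)\le1/(32M)$;
- the conclusion of Lemma B.2 holds for $\Pi$ with radius $\tau_0$.

Fix such a $w$ and any $\|\Delta\|\le\tau_0$. Choose $\Delta'\in\mathcal D$ within $\theta$ of $\Delta$. Since $\|w+\Delta'\|\ge1$, condition (C3) applies to $w+\Delta'$ and $w+\Delta$. Their activations can differ only where $|w^\top x_i|\le\tau_0$. By (3), $\|\Psi_v(w+\Delta)-\Psi_v(w+\Delta')\|$ is at most the second term of $V(w)$.

Now use (14) at $w$ and $w+\Delta'$, together with $\|\Pi(w)\|\le\|\Psi_v(w)\|+U+1$. This gives
$$
\|\Psi_v(w+\Delta)-\Psi_v(w)\|\le V(w)+2n^{-30}+2s\tau_0\big(\|\Psi_v(w)\|+U+1\big)\le\tfrac12\|\Psi_v(w)\|.
$$
Hence $\|\Psi_v(w+\Delta)\|\ge1/(8M)\ge\tau_0$. ∎

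### B.5 Initialization

*Proof of Lemma 3.4.* We bound each of the three failure probabilities by $\delta/3$, using $R_0^2\ge4n\log(6/\delta)$.

**Part 1.** For a standard Gaussian $Z$, we have $\mathbb Ee^{sa_r\sigma(Z)}\le\mathbb E\cosh(sZ)=e^{s^2/2}$. Each $u(W_0)_i$ is thus $1$-subgaussian, and $\mathbb Ee^{u(W_0)_i^2/4}\le\sqrt2$. By convexity, $\mathbb Ee^{\|u(W_0)\|^2/(4n)}\le\sqrt2$. Markov's inequality gives the bound on $\|u(W_0)\|$.

**Part 2.** We have $\mathbb P(|w_r(0)^\top x_i|\le2\tau)\le2\tau$. By the Chernoff bound, (C1) fails with probability at most $ne^{-\tau m/6}\le\delta/3$.

**Part 3, setting (S).** We use the small-ball method [18]. The function
$$
v\mapsto\inf_{\|\Delta\|\le\tau_0}\|\Psi_v(w+\Delta)\|
$$
is $\sqrt n$-Lipschitz. Take a $\tau_0/(2\sqrt n)$-net of the unit sphere of $\mathbb R^n$, of size at most $n^{Cn}$. By Lemma 3.3 and the Chernoff bound, at each net point this function is at least $\tau_0$ for at least $\tau_0m/2$ of the initial weights, except with probability $e^{-\tau_0m/8}$. The width condition makes the union bound at most $\delta/3$.

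For every unit $v$, the function is then at least $\tau_0/2$ for at least $\tau_0m/2$ units. Deleting $4\tau m\le\tau_0m/4$ units leaves at least $\tau_0m/4$ of them. This proves (C2).

**Part 3, setting (G).** Put $\beta=\|X\|^2$. The matrix $H(W_0)$ is an average of $m$ independent positive semidefinite matrices of norm at most $\beta$. By the matrix Chernoff bound [19], $\lambda_{\min}(H(W_0))\ge\lambda_0/2$, except with probability $ne^{-m\lambda_0/(8\beta)}\le\delta/3$.

Take a unit $v$, a set $\mathcal A$ as in (C2), and perturbations $\|\Delta_r\|\le\tau$. Counting activation changes as in [7], we get from (3) and (C1) that
$$
\Big(\frac1m\sum_{r\in\mathcal A}\|\Psi_v(w_r(0)+\Delta_r)\|^2\Big)^{1/2}\ge\sqrt{\frac{\lambda_0}2-4\tau\beta}-\sqrt{3\tau\beta}\ge\frac{\sqrt{\lambda_0}}2 .
$$
This is (C2). ∎

### B.6 Momentum and descent

*Proof of Lemma 3.5.* In this proof $C$ depends only on $\kappa,\Lambda$. We take $\omega>0$ sufficiently small in terms of $\kappa,\Lambda$, and set $c=\omega^3$. Put $q=\sqrt{\lambda/\beta}\le1$. In both cases $\xi\le\sqrt\lambda/\beta$ and $\gamma\le1$. For vectors $b=(b_r)$ indexed by units, write
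$$
\|b\|_{\mathcal I}^2=\frac1m\sum_{r\in\mathcal I}\|b_r\|^2,\qquad \Psi_v(W)=(\Psi_v(w_r))_r .
$$
The comparison of the buffer with the current gradient follows [2], and the control of path length by residual decrease follows [7].

**Part 1: the buffer.** Let $S_t=\sum_{j<t}\mu^j$. For a fixed $t$, put
$$
\pi_j=\frac{\mu^{t-1-j}}{S_t}\quad(0\le j<t),\qquad b_{r,t}=\sum_{j<t}\pi_j\Psi_{e_j}(w_r(j)).
$$
If $B_t\ne0$, then (1) and (2) give
$$
w_r(t)-w_r(t-1)=\frac{a_rh_t}{\sqrt m}P_tb_{r,t},\qquad h_t=\frac{\eta_t}{\|b_t\|_{[m]}}. \tag{16}
$$
By (3) and (4), $\|e_t-e_{t-1}\|\le\sqrt\beta\Lambda\eta_t\le\frac{1-\mu}2\|e_{t-1}\|$. Thus $\|e_t\|\ge\bar\mu\|e_{t-1}\|>0$, where $\bar\mu=(1+\mu)/2$. Since $\sum_{j<i}\pi_j\le\mu^{t-i}$,
$$
\sum_{j<t}\pi_j\|W_j-W_{t-1}\|_F\le\Lambda\sum_{1\le i<t}\mu^{t-i}\eta_i\le\Lambda\omega^3(1-\mu)\xi\|e_{t-1}\|\sum_{l\ge1}\Big(\frac\mu{\bar\mu}\Big)^l\le2\Lambda\omega^3\xi\|e_{t-1}\|. \tag{17}
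$$

**Part 2: blocks and containment.** Divide the steps into consecutive blocks. For a block starting from $W_{t_0}$, put
$$
v=e_{t_0},\qquad \nu=\|v\|,\qquad \bar\eta=\omega\nu\sqrt\lambda/\beta .
$$
The block ends at the first $t_1$ with $\sum_{t_0<t\le t_1}\eta_t\ge\bar\eta$. The last block may be cut short by $T$.

Before each step of the block, $\|e_{t-1}-v\|\le\sqrt\beta\Lambda\bar\eta\le\nu/2$. Hence $\eta_t\le\frac32\omega^3\xi\nu\le\bar\eta$. The learning rates in the block therefore sum to at most $2\bar\eta$, and throughout it
$$
\|e_t-v\|\le2\Lambda\omega q\nu\le\nu/2. \tag{18}
$$

Let $\mathcal A_t$ be the set of units with $\|w_r(0)\|>2\tau$ and $\|w_r(j)-w_r(0)\|\le\tau$ for all $j\le t$. Put
$$
\ell_t=\Big(\sum_{r\in\mathcal A_{t-1}}\|w_r(t)-w_r(t-1)\|^2\Big)^{1/2}\le\Lambda\eta_t .
$$
We prove by induction over blocks that
$$
\|e_{t_0}\|+\frac{\kappa\sqrt\lambda}{8\Lambda}\sum_{t\le t_0}\ell_t\le\|e_0\|. \tag{19}
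$$
This holds for $t_0=0$. Assume it for the current block. Then $\nu\le\|e_0\|$, and $\sum_{j\le t}\ell_j\le C\|e_0\|/\sqrt\lambda$ throughout the block.

A unit in $\mathcal A_0\setminus\mathcal A_t$ has traveled more than $\tau$ by the end of the step on which it leaves. By Minkowski's inequality and (4), there are at most $C\|e_0\|^2/(\lambda\tau^2)\le\tau m$ such units. By (C1), at most $3\tau m$ units lie outside $\mathcal A_0$. Throughout the block, therefore,
$$
|\mathcal A_t|\ge(1-4\tau)m. \tag{20}
$$

**Part 3: tracking away from the origin.** Put
$$
\varrho=\frac{\omega^2\xi\nu}{q\sqrt m},\qquad r_0=\begin{cases}0&\text{in Case 1,}\\ \varrho/\theta&\text{in Case 2.}\end{cases}
$$
Both are at most $\nu/\sqrt m\le\tau$. Let $\mathcal R_t=\{r:\|w_r(t-1)\|\ge r_0\}$, which contains $\mathcal A_{t-1}$.

Take any $W'$, and consider the units $r\in\mathcal R_t$ with $\|w_r'-w_r(t-1)\|\le\varrho$. For each of them, the set $I_r=F(w_r(t-1),w_r')$ satisfies $\|X_{I_r}\|^2\le D$. If also $r\in\mathcal A_{t-1}$ and $i\in I_r$, then $|w_r(0)^\top x_i|\le2\tau$. By (C1) and (20), each $i$ belongs to at most $7\tau m$ of these sets.

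At most $\|W'-W_{t-1}\|_F^2/\varrho^2$ units move by more than $\varrho$. Applying (3) to the two groups gives
$$
\|\Psi_v(W')-\Psi_v(W_{t-1})\|_{\mathcal R_t}\le\nu\sqrt{7D\tau}+\frac{\sqrt\lambda}{\omega^2\xi}\|W'-W_{t-1}\|_F. \tag{21}
$$

By (3), (17) and (18), $\sum_j\pi_j\|e_j-v\|\le C\omega q\nu$. In particular $\|b_{r,t}\|\le2\sqrt\beta\,\nu$ for every $r$.

Let $\bar\Psi_{r,t}$ be the average of $\Psi_v$ along the segment from $w_r(t-1)$ to $w_r(t)$. Average (21) over the past iterates with weights $\pi_j$, and separately over the segment from $W_{t-1}$ to $W_t$. Using (17), $D\tau\le\omega^3\lambda$ and the bound on the $e_j$, we obtain
$$
\|b_t-\Psi_v(W_{t-1})\|_{\mathcal R_t}+\|\bar\Psi_t-\Psi_v(W_{t-1})\|_{\mathcal R_t}\le C\omega\sqrt\lambda\,\nu. \tag{22}
$$
Together with (C2) and (20), this gives
$$
\|b_t\|_{\mathcal A_{t-1}}\ge\tfrac12\sqrt\lambda\,\nu. \tag{23}
$$
Thus $B_t\ne0$. By (16), each unit moves by at most $4\Lambda\eta_t/(q\sqrt m)\le\varrho$ in one step.

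**Part 4: decrease over a complete block.** For each unit $r$, find the first and last steps $t$ of the block with $r\notin\mathcal R_t$, if there are any. Discard these steps for that unit, together with all steps between them. Let $\mathcal K_t$ be the set of units whose step $t$ is kept.

A unit in $\mathcal A_{t-1}$ has had norm at least $\tau\ge r_0$ at all earlier times. Hence $\mathcal A_{t-1}\subseteq\mathcal K_t\subseteq\mathcal R_t$. Put
$$
g_t=\|b_t\|_{\mathcal K_t},\qquad Z=\sum_{t_0<t\le t_1}h_tg_t\le2\bar\eta .
$$
By (16), $\ell_t\le\Lambda h_tg_t$. In Case 1 nothing is discarded, so $h_tg_t=\eta_t$. In Case 2, (23) and $\|b_t\|_{[m]}\le2\sqrt\beta\,\nu$ give $h_tg_t\ge q\eta_t/4$, and $r_0\sqrt m=\omega q^2\bar\eta$. In both cases,
$$
\sqrt\lambda\,Z\ge\frac\gamma4\sum_{t_0<t\le t_1}\eta_t,\qquad r_0\sqrt m\le4\omega qZ. \tag{24}
$$

We split
$$
\langle v,u(W_{t_1})-u(W_{t_0})\rangle=\sum_r\frac{a_r}{\sqrt m}\big(\psi_v(w_r(t_1))-\psi_v(w_r(t_0))\big)
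$$
into kept and discarded steps. The increment of $\psi_v$ over a step is the inner product of that step with $\bar\Psi_{r,t}$. By (16), (22) and (23), the kept steps contribute
$$
\sum_t\frac{h_t}m\sum_{r\in\mathcal K_t}\langle\bar\Psi_{r,t},P_tb_{r,t}\rangle\ge\sum_th_tg_t\big(\kappa g_t-C\omega\sqrt\lambda\,\nu\big)\ge\frac\kappa4\sqrt\lambda\,\nu Z .
$$
The discarded steps of one unit telescope. They start at norm below $r_0$ and end at norm below $r_0+\varrho\le2r_0$. By (3) and (24), their total contribution has absolute value at most
$$
3\sqrt\beta\,\nu\,r_0\sqrt m\le12\omega\sqrt\lambda\,\nu Z .
$$

The same split gives $\|W_{t_1}-W_{t_0}\|_F\le\Lambda Z+3r_0\sqrt m\le CZ$. Since $Z\le2\bar\eta$,
$$
\|u(W_{t_1})-u(W_{t_0})\|^2\le C\beta Z^2\le C\omega\sqrt\lambda\,\nu Z .
$$
Expanding the square now yields $\|e_{t_1}\|^2\le\nu^2-\frac\kappa4\sqrt\lambda\,\nu Z$ for small $\omega$. With (24),
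$$
\|e_{t_1}\|\le\nu-\frac\kappa8\sqrt\lambda\,Z\le\nu-\frac{\kappa\gamma}{32}\sum_{t_0<t\le t_1}\eta_t. \tag{25}
$$
The first inequality and $\ell_t\le\Lambda h_tg_t$ prove (19) for the next block.

**Part 5: summing over blocks.** The kernel bound follows from (20) and (C2). Summing (25) over complete blocks, and allowing $\bar\eta\le\|e_0\|$ for the last one, gives the first inequality in (5).

By (18) and (25), each complete block multiplies the residual norm by at most
$$
\exp\Big(-\frac{\kappa\gamma}{64}\sum_{t_0<t\le t_1}\frac{\eta_t}{\|e_{t-1}\|}\Big).
$$
An incomplete block multiplies it by at most $3/2$, and its sum of $\eta_t/\|e_{t-1}\|$ is at most $2\omega$. Since $\frac32e^{\kappa\omega/32}\le2$, the second inequality in (5) follows. ∎

## References

1. K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
2. A. Roy and S. Chakraborty. Training-loss guarantees for Muon with finite-step Newton–Schulz orthogonalization. arXiv:2610.03306.
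3. H. Peng, H. Wang and Y. Yu. Convergence of practical Muon with finite Newton–Schulz iterations and Nesterov momentum. arXiv:2609.39595.
4. P. Li and V. Y. F. Tan. Last-iterate stationarity of Muon with finitely many Newton–Schulz iterations. arXiv:2610.34158.
5. S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
6. Z. Song and X. Yang. Quadratic suffices for over-parametrization via matrix Chernoff bound. arXiv:1906.03593.
7. S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE J. Sel. Areas Inf. Theory*, 2020.
8. A. Razborov. Improved convergence guarantees for shallow neural networks. arXiv:2212.02323.
9. A. Munteanu, S. Omlor, Z. Song and D. Woodruff. Bounding the width of neural networks via coupled initialization: A worst case analysis. arXiv:2206.12802.
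10. Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. arXiv:2101.09612.
11. A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: Memorization and generalization under lazy training. *Ann. Statist.*, 2022.
12. A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. NeurIPS, 2020.
13. D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.
14. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
15. M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.
16. I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. SODA, 2016.
17. D. Kane. The correct exponent for the Gotsman–Linial conjecture. *Comput. Complexity*, 2014.
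18. S. Mendelson. Learning without concentration. *J. ACM*, 2015.
19. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
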